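# Adaptive Cooperative Manipulation with Unknown Grasp Offsets and without Communication or Force/Torque Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies pose tracking for an object rigidly held by $N$ six-joint robotic agents, with all dynamic parameters unknown. The agents share an inertial frame, a clock and the desired trajectory. They measure their own joint states exactly and stay away from singularities, but have no communication link and no force/torque sensors. We remove the assumption that each agent knows where it holds the object: it suffices that their private data, if pooled, would determine the tracked frame. The agents pass these data through the object by probing wrenches, and the pose converges with all signals bounded. A second scheme converges exponentially for almost every choice of a design vector, with no excitation condition on the desired trajectory. It also drives the contact wrenches to a prescribed load distribution, up to the effect of parameter errors that joint measurements cannot reveal. When two arms with distinct vertical base axes and fully unknown inertial parameters bring the object to rest, exactly three of the six internal wrench components can be regulated, and the scheme regulates all three.

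## 1. Introduction

Several robots can carry a load that is too heavy for one, and the simplest such teams need neither a network nor force sensors. Decentralized adaptive schemes go back at least to Liu and Arimoto (1998). Verginis et al. (2016) give a quaternion-based scheme of this kind. Their main theorem states asymptotic pose tracking under unknown dynamic parameters, for initial orientation errors other than $180$ degrees. Verginis et al. (2020) add disturbances and prescribed performance. In both works every agent must know its exact offset from the object frame, and the second lists the removal of this assumption as future work.

Existing treatments of unknown grasp geometry use other information in its place. Erhart and Hirche (2013) use wrist force sensors. Franchi et al. (2016) and Ren and Hirche (2018) use a communication graph. The closest result is that of Culbertson et al. (2021), who obtain almost global asymptotic tracking with unknown inertia and grasp points. Their agents need a common measurement of the tracked point. It is either broadcast by one agent or, for the centroid of the grasp points, averaged over a network.

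A second difficulty concerns the contact wrenches. Their decomposition is analyzed by Erhart and Hirche (2015) and Verginis et al. (2019). The latter regulate internal forces with a known model, and observe that standard adaptive schemes create internal forces because the dynamics are not compensated exactly.

In this paper we address both difficulties, under the assumptions of Section 3:

1. We prove asymptotic tracking when only one agent knows the tracked frame, or when no agent knows it and it is defined jointly, as the centroid is (Theorem 1). Both settings of Culbertson et al. (2021) are thus solved without communication.
2. For almost every value of a design vector, we obtain exponential tracking and an explicit asymptotic expression for the contact wrenches (Theorem 2).
3. We show that the remaining wrench error affects only components that no controller without force sensing can regulate along the same motion (Theorem 3).

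Several ingredients are known. The adaptation follows Slotine and Li (1987), and the barrier function is of the kind used by Tee et al. (2009). Signalling through the plant is classical in decentralized control (Kobayashi et al., 1978). Reusing recorded data is the idea of concurrent learning (Chowdhary and Johnson, 2010), and our record is a regressor extension (Aranovskiy et al., 2017). Splitting the parameter error into excited and unexcited parts appears in centralized composite learning (e.g., arXiv:2408.01731). Lemma 4 is in the spirit of the universal inputs of Sussmann (1979).

These learning methods need the prediction error of the whole system, which no agent can compute here. The new step is to apply private estimation errors to the object as wrenches, on carriers that separate them from the unknown dynamics.

Section 2 fixes notation, and Section 3 gives the model and the problem. Section 4 develops the two schemes. Section 5 evaluates the wrench error for two arms, and Section 6 concludes.

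## 2. Notation and Preliminaries

### 2.1 Notation

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\iota_1,\dots,\iota_6$ for the canonical basis of $\mathbb R^6$, and $S(a)b=a\times b$. A pose $x=(p,R)\in SE(3)$ is identified with its homogeneous matrix. Its velocity is $v=(\dot p,\omega)$, where $\dot R=S(\omega)R$. Estimates carry a hat and their errors a tilde, as in $\tilde\theta=\hat\theta-\theta$.

Constants in $O(\cdot)$ may depend on the plant, the controller and the solution considered. They do not depend on time or on the indices $k,n$ used below. Constants in $O_n(\cdot)$ may also depend on $n$.

### 2.2 Unit Quaternions

A rotation is represented by $\xi=(\eta,\varepsilon)\in S^3$, with conjugate $\xi^*=(\eta,-\varepsilon)$. The product and the propagation rule are (Siciliano et al., 2010)

$$\xi_1\otimes\xi_2=\big(\eta_1\eta_2-\varepsilon_1^T\varepsilon_2,\ \eta_1\varepsilon_2+\eta_2\varepsilon_1+S(\varepsilon_1)\varepsilon_2\big),\qquad \dot\xi=\tfrac12(0,\omega)\otimes\xi .$$

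## 3. Problem Formulation

Each agent is a fully actuated rigid-link arm with six revolute or prismatic joints $q_i$, angles being taken modulo $2\pi$. All agents grasp the object rigidly. Agent $i$ measures $q_i,\dot q_i$ and knows its own end-effector pose $x_{E_i}(q_i)$ and Jacobian $J_i(q_i)$ in a common inertial frame. It does not know the models or states of the other arms. The agents share a clock, and receive the desired trajectory and the design constants off-line.

The task refers to a frame $\{O\}$ fixed to the object, with pose $x_O$. It may, but need not, lie at the center of mass. We keep the usual assumption on singularities.

**Assumption 1.** As long as the solution exists, $q=(q_1,\dots,q_N)$ stays in a compact set on which every $J_i$ is invertible.

### 3.1 Kinematics

By rigidity, $x_O^{-1}x_{E_i}$ is constant. Hence

$$x(t):=x_{E_i}(q_i(t))\,x_{E_i}(q_i(0))^{-1}\tag{1}$$

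is independent of $i$, and $x_O(t)=x(t)h$ with $h:=x_O(0)$. Here $x=(p,R)$ is the pose of the object-fixed frame that coincides with the inertial frame at $t=0$. Its velocity $v$ satisfies

$$\dot q_i=B_i(q_i)v,\qquad B_i=J_i^{-1}\begin{bmatrix}I_3&-S(R\,p_{E_i}(0))\\0&I_3\end{bmatrix}.\tag{2}$$

Every agent can therefore compute $x$ and $v$. What it lacks is the constant $h$.

**Assumption 2.** Agent $i$ holds a private constant vector $a_i$, and $h=\Phi(a)$ with $a=(a_1,\dots,a_N)$. The $SE(3)$-valued map $\Phi$ is known to all agents, is bounded on bounded sets, and satisfies $|\Phi(a')-\Phi(a)|=O(|a'-a|)$ as $a'\to a$.

**Remark 1.** Assumption 2 covers the following cases.

- All agents know their offsets, as in Verginis et al. (2016, 2020). Then each can compute $h$, and $\Phi$ is constant.
- Only agent 1 knows its offset. Then $a_1\in\mathbb R^7$ lists the position and quaternion of $h$, and $\Phi$ normalizes the quaternion (with any fixed value at zero).
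- The frame $\{O\}$ lies at the centroid of the grasp points, with the axes of end-effector 1, and no agent knows where this centroid is. Then $a_i$ lists the initial pose of end-effector $i$, and $\Phi$ averages the positions.

Let $Q$ be the connected component containing $q(0)$ of the set of nonsingular configurations that satisfy the grasp constraints. By the inverse function theorem, $Q$ is a six-dimensional analytic manifold and $x:Q\to SE(3)$ is a local diffeomorphism. The columns $X_1,\dots,X_6$ of the matrix stacking the $B_i$ form an analytic frame of vector fields on $Q$.

### 3.2 Dynamics

All wrenches are referred to the point $p$. Let $F_i$ be the wrench that agent $i$ exerts on the object, and let $w_i=B_i^T\tau_i$, where $\tau_i$ are its joint torques. Since $B_i$ is invertible, we take $w_i$ as the input. The standard equations of motion (Siciliano et al., 2010), expressed through (2), are

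$$M_i\dot v+C_iv+g_i=w_i-F_i,\qquad M_O\dot v+C_Ov+g_O=\sum_iF_i .\tag{3}$$

For $j\in\{1,\dots,N,O\}$, the terms $M_j(q)$, $C_j(q,v)$, $g_j(q)$ are analytic, and are linear in the unknown inertial parameters $\theta_j$:

$$M_j\dot\nu+C_j(q,v)\nu+g_j=Y_j(q,v,\nu,\dot\nu)\theta_j .$$

With the usual Christoffel choice of $C_j$, the matrix $\dot M_j-2C_j$ is skew-symmetric for every parameter value. Agent $i$ can evaluate $Y_i$, and all agents can evaluate $Y_O$. The vector $\theta_O\in\mathbb R^{10}$ contains the mass, first moment and inertia of the object in the frame (1), so its center of mass need not be known.

Let $\theta\in\mathbb R^\ell$ stack all parameters and let $Y=[Y_1,\dots,Y_N,Y_O]$. A regressor written without arguments is evaluated at $(q,v,v,\dot v)$. Summing (3) gives the coupled dynamics

$$M\dot v+Cv+g=Y\theta=\sum_iw_i,\tag{4}$$

with $M$ positive definite. We write $M^\kappa,C^\kappa,g^\kappa$ for these terms with $\kappa\in\mathbb R^\ell$ in place of $\theta$. The parameter changes that leave (4) unchanged form the subspace

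$$K=\{\kappa:\ M^\kappa(q)=0\ \text{ and }\ C^\kappa(q,v)v+g^\kappa(q)=0\ \text{ on }Q\times\mathbb R^6\}.$$

**Lemma 1.** If $\kappa\in K$ and $s=v-\nu$, then $Y(q,v,\nu,\dot\nu)\kappa=-C^\kappa s$ and $s^TC^\kappa s=0$.

*Proof.* The first identity follows from $M^\kappa=0$ and $g^\kappa=-C^\kappa v$. Since $\dot M^\kappa=0$, the matrix $C^\kappa$ is skew-symmetric. ∎

Fix load-sharing coefficients $c_i\ge0$ with $\sum_ic_i=1$, and bounded continuous desired internal wrenches $F_{i,d}(t)$ with $\sum_iF_{i,d}=0$. The wrench error $e_F$ has the blocks

$$e_{F_i}=F_i-c_i\sum_jF_j-F_{i,d}.$$

**Problem 1.** Let $x_d(t)\in SE(3)$ be of class $C^2$, and bounded together with its first two derivatives. Find decentralized inputs that keep all signals bounded and achieve $x_O-x_d\to0$. In addition, regulate $e_F$ as far as is possible without force sensing.

## 4. Main Results

We start with a reference for $x$ that all agents can compute. Changing $x_d$ on $[0,2]$ does not affect Problem 1, so we take $x_d$ constant on $[0,1]$.

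The agents will hold identical copies of an estimate $\hat a$. Put $h_0=x_d(0)$ and $h_k=\Phi(\hat a(k))$ for integers $k\ge1$, and write $h_k=(p_k,R_k)$. Set $\hat h=h_0$ on $[0,1]$. On $[k,k+1]$, $k\geq1$, set

$$\hat h(t)=\Big(p_{k-1}+\chi(t-k)(p_k-p_{k-1}),\ R_{k-1}e^{\chi(t-k)S(r_k)}\Big).\tag{5}$$

Here $\chi(z)=10z^3-15z^4+6z^5$, and $r_k$ is a shortest vector with $R_{k-1}e^{S(r_k)}=R_k$. All non-unique choices are made by a fixed rule common to the agents.

The reference is $x_r=x_d\hat h^{-1}$, with velocity $v_r$. It is of class $C^2$ and equals the identity on $[0,1]$. Its restriction to $[k,k+1]$ is known at time $k$.

Let $\xi,\xi_r$ be the quaternions of $x,x_r$, continued from $(1,0)$. Define $e_p=p-p_r$ and $(e_\eta,e_\varepsilon)=\xi_r\otimes\xi^*$. By Section 2.2,

$$\dot e_\eta=\tfrac12e_\varepsilon^T(\omega-\omega_r),\qquad \dot e_\varepsilon=-\tfrac12e_\eta(\omega-\omega_r)-\tfrac12S(e_\varepsilon)(\omega+\omega_r).\tag{6}$$

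Put $U_0=\frac12|e_p|^2+2(1-e_\eta)$, so that $U_0(0)=0$, and choose $\bar U\in(0,2]$. On the set $U_0<\bar U$, where $e_\eta>0$, define

$$U=-\bar U\ln\Big(1-\frac{U_0}{\bar U}\Big),\qquad e=\frac{(e_p,-e_\varepsilon)}{1-U_0/\bar U},\qquad \nu=v_r-k_ee,\qquad s=v-\nu,$$

with $k_e>0$. From (6), $-\ln(1-z)\le z/(1-z)$ and $1-e_\eta\le|e_\varepsilon|^2$, we obtain

$$\dot U=e^Ts-k_e|e|^2,\qquad U\le2|e|^2 .\tag{7}$$

When $U,v,v_r$ are bounded, the definitions and (6) also give

$$|e|^2=O(U),\qquad |v-v_r|+|\nu-v_r|+|\dot\nu-\dot v_r|=O(|e|+|s|).\tag{8}$$

We abbreviate $Y_j^r=Y_j(q,v,\nu,\dot\nu)$, and similarly $Y^r$. By (6), computing $\dot\nu$ requires no acceleration measurement.

### 4.1 Asymptotic Control Scheme

Agent $i$ sends the message $y_i=\hat a_i-a_i$ through the object. Let $y\in\mathbb R^m$ stack the messages. Each entry of $y$ has its own scalar carrier, constructed as follows. (If there are no messages, the carriers are omitted.)

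The carriers vanish on $[0,1]$. For $k\ge1$, split $[k,k+1)$ into consecutive blocks of lengths $2^{-n}$, $n=1,2,\dots$. Split block $n$ into $m$ slots of length $l_n=2^{-n}/m$. On a slot $I=[t_0,t_0+l_n]$, choose a unit vector $\alpha\in\mathbb R^8$ such that

$$\psi(t)=\sum_{r=1}^8\alpha_r\sin\frac{r\pi(t-t_0)}{l_n}\quad\text{satisfies}\quad\int_I\psi\,dt=0,\quad\int_I\psi\,\dot v_r\,dt=0 .\tag{9}$$

This is possible because (9) imposes seven homogeneous linear equations. The function $\psi$ vanishes at the ends of $I$, and satisfies $|\psi|\le\sqrt8$ and $\int_I\psi^2dt=l_n/2$.

On the $j$th slot of each block, the $j$th carrier equals $l_n^{1/2}\psi$ and the others vanish. The carrier vector $\varphi(t)\in\mathbb R^m$ is bounded and continuous. Let $\varphi_i$ denote its part corresponding to $y_i$.

Fix gains $k_v,\gamma>0$ and any nonzero $d\in\mathbb R^6$. The control law is

$$w_i=Y_i^r\hat\theta_i+c_i\big(Y_O^r\hat\theta_O-k_vs-e+b\big)+F_{i,d}+d\,\varphi_i^Ty_i,\tag{10}$$

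where $b=0$ in this subsection. The adaptation laws are

$$\dot{\hat\theta}_i=-\gamma (Y_i^r)^Ts,\qquad\dot{\hat\theta}_O=-\gamma (Y_O^r)^Ts,\qquad\dot{\hat a}=-\gamma\varphi\,d^Ts .\tag{11}$$

Agent $i$ stores $\hat\theta_i$ and copies of $\hat\theta_O$ and $\hat a$, initialized identically across the team. The updates of the copies use only $x$, $v$, the reference and the carriers. By induction on $k$, the copies remain identical without communication.

Let $\delta=(\tilde\theta,\tilde a)$, so that $y=H\delta$ for a constant matrix $H$. Substituting (10) into (4) gives

$$\begin{aligned}M\dot s+Cs+k_vs+e&=Y^r\tilde\theta+d\,\varphi^TH\delta+b,\\ \dot\delta&=-\gamma\big([\,Y^r\ \ 0\,]+d\,\varphi^TH\big)^Ts .\end{aligned}\tag{12}$$

The next two lemmas will also be used in Section 4.2. They hold for (12) under Assumptions 1 and 2, with any constant $H$, any further components appended to $\delta$, and any continuous $b(t)$ that vanishes for $t\ge1$. Put

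$$\Delta_k=\int_k^{k+1}\big(|e|^2+|s|^2\big)\,dt .$$

**Lemma 2.** The solution exists for all $t\ge0$, and all closed-loop signals, including $U$, are bounded. Moreover, $\sum_k\Delta_k<\infty$ and $e,s\to0$.

*Proof.* On each interval $[k,k+1]$ the closed loop is continuous in time and smooth in the state, so it has a unique maximal solution. Consider

$$V=U+\tfrac12s^TMs+\tfrac1{2\gamma}|\delta|^2 .$$

By (7), (12) and the skew-symmetry of $\dot M-2C$,

$$\dot V=-k_e|e|^2-k_v|s|^2+s^Tb .\tag{13}$$

Hence $V\le V(0)+\int_0^1|b|^2dt/(4k_v)$. By Assumption 1, $M$ is uniformly positive definite, so $U,e,s,\delta$ are bounded.

Assumption 2 and (5) then bound $h_k$, $v_r$ and $\dot v_r$. This bounds $v$ and, by (8), $\dot\nu$ and $\dot e$. Equations (10), (12) and (3) bound $w_i,\tau_i,\dot s,\dot\delta$ and $F_i$. The state thus stays in a compact subset of its domain, and the solution is global.

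Integrating (13) gives $\sum_k\Delta_k<\infty$. Since $\dot e$ and $\dot s$ are bounded, Barbalat's lemma gives $e,s\to0$. ∎

The key estimate shows that a nonzero message cannot be hidden by the unknown dynamics.

**Lemma 3.** There are a constant $\beta$, independent of $n$, and constants $\beta_n$ such that, for all $k,n\ge1$,

$$|H\delta(k)|\le\beta\,l_n^{1/2}\operatorname{dist}\big(\tilde\theta(k),K\big)+\beta_n\Delta_k^{1/2}.\tag{14}$$

*Proof.* Write $\tilde\theta(k)=\kappa+\zeta$ with $\kappa\in K$ and $\zeta\perp K$. Both parts are bounded uniformly in $k$. By (12), $\delta(t)-\delta(k)=O(\Delta_k^{1/2})$ on $[k,k+1]$. Lemma 1 gives $Y^r\kappa=O(|s|)$, and (8) gives

$$Y^r\zeta=M^\zeta(q)\dot v_r+G^\zeta+O(|e|+|s|),\qquad G^\zeta:=C^\zeta(q,v_r)v_r+g^\zeta(q).$$

Let $I=[t_0,t_0+l_n]$ be the $j$th slot of block $n$. On $I$, (12) becomes

$$M\dot s=M^\zeta\dot v_r+G^\zeta+l_n^{1/2}\psi\,(H\delta(k))_j\,d+O\big(|e|+|s|+\Delta_k^{1/2}\big).\tag{15}$$

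We multiply (15) by $\psi$ and integrate over $I$. Since $\psi$ vanishes at the ends, the left side gives

$$-\int_I(\dot\psi M+\psi\dot M)s\,dt=O_n(\Delta_k^{1/2}).$$

The remainder term in (15) contributes $O(\Delta_k^{1/2})$.

Because $\dot q$ and $\dot v_r$ are bounded, $M^\zeta$ and $G^\zeta$ are Lipschitz in time with constant $O(|\zeta|)$. If they are frozen at $t_0$, their contribution vanishes by (9). Their actual contribution is therefore $O(l_n^2|\zeta|)$.

The message term contributes $\frac12l_n^{3/2}(H\delta(k))_j\,d$. Thus

$$\tfrac12l_n^{3/2}|d|\,|(H\delta(k))_j|=O(l_n^2|\zeta|)+O_n(\Delta_k^{1/2}).$$

Dividing by $\frac12l_n^{3/2}|d|$ and summing over $j$ proves (14). ∎

**Theorem 1.** Let Assumptions 1 and 2 hold, and apply (10) and (11). For any initial pose, velocity and estimates, all closed-loop signals are bounded, $\hat a\to a$, and

$$x_O-x_d\to0,\qquad\dot x_O-\dot x_d\to0 .$$

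*Proof.* Lemma 2 gives boundedness, $\Delta_k\to0$ and $e,s\to0$. By (14), $\limsup_k|H\delta(k)|=O(l_n^{1/2})$ for every $n$. Letting $n\to\infty$ shows that $\hat a(k)\to a$. Since $\delta(t)-\delta(k)=O(\Delta_k^{1/2})$ on $[k,k+1]$, also $\hat a(t)\to a$.

Hence $h_k\to h$. By (5), $\hat h\to h$ and its derivatives tend to zero. By (8), $x-x_r$ and $\dot x-\dot x_r$ tend to zero. The claim follows from $x_O-x_d=xh-x_r\hat h$. ∎

**Remark 2.** No initial orientation is excluded, because $x_r$ starts at the actual pose. The object never leaves the tube $U_0<\bar U$, which can be made arbitrarily thin. Assumption 1 therefore holds whenever this tube lies in a compact set of poses on which each arm has continuous nonsingular inverse kinematics through $q_i(0)$. Since $x_r$ depends on $\Phi(\hat a)$ during the transient, the range of $\Phi$ should be restricted to poses compatible with the workspace.

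### 4.2 Exponential Control Scheme with Wrench Regulation

In Theorem 1, the parameter errors of different agents may cancel along the desired trajectory and persist as internal forces. To correct them, the agents excite the system on $[0,1]$, record the response, and later send their prediction errors as further messages.

Choose distinct times $t_1,t_2,\dots\in(0,1)$ and indices $j(r)\in\{1,\dots,6\}$ such that each of the six sets $\{t_r:j(r)=j\}$ is dense in $[0,1]$. For any $b_0>0$, let

$$b(t)=b_0\,t(1-t)\sum_{r\ge1}2^{-r}|t-t_r|\,\iota_{j(r)}\quad\text{on }[0,1],\tag{16}$$

and let $b=0$ afterwards. This signal is Lipschitz and can be arbitrarily small. By dominated convergence it has one-sided derivatives everywhere. At $t_r$ they differ by a nonzero multiple of $\iota_{j(r)}$.

Fix an integer $\bar\ell\ge\ell$ and a vector $\mu\in\mathbb R^{\bar\ell}$. For a signal $f$, let $\mathcal L f$ stack the integrals $\int_0^1e^{\mu_rt}f(t)\,dt$, $r=1,\dots,\bar\ell$. Agent $i$ records

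$$Z_i=\mathcal LY_i,\qquad Z_O=\mathcal LY_O,\qquad z_i=\mathcal Lw_i .$$

The regressors are affine in $\dot v$, with the coefficients of $\dot v$ depending only on $q$. Integration by parts therefore removes the acceleration. With $Z=[Z_1,\dots,Z_N,Z_O]$, equation (4) gives $Z\theta=\sum_iz_i$. The carriers vanish on $[0,1]$, so the recorded motion depends neither on $\mu$ nor on the messages.

**Lemma 4.** For almost every $\mu\in\mathbb R^{\bar\ell}$, $\ker Z=K$.

*Proof. Step 1.* Suppose that a row vector $A(t)$ and a scalar $A_0(t)$ are of class $C^1$ and satisfy $A\dot v+A_0=0$ on $[0,1]$. We claim that both vanish.

On this interval the reference is constant and $\varphi=0$. So $\dot v-M^{-1}b$ is a smooth function of $(q,v,\hat\theta)$, and is $C^1$ in time. It follows that $AM^{-1}b$ is $C^1$. Comparing its one-sided derivatives at $t_r$ gives $(AM^{-1})(t_r)\,\iota_{j(r)}=0$. By density and continuity, $A=0$, and then $A_0=0$.

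*Step 2.* Let $\mathcal I$ be the space of analytic functions on $Q\times\mathbb R^6$ that vanish along the recorded motion. We claim that $\mathcal I=\{0\}$.

Put $D=\sum_jv_jX_j$. For $f\in\mathcal I$, differentiation in time gives $(\partial_vf)\dot v+Df=0$. By Step 1, $\partial_{v_j}f$ and $Df$ belong to $\mathcal I$. Hence so does

$$X_jf=\partial_{v_j}(Df)-D(\partial_{v_j}f).$$

By iteration, all derivatives of $f$ vanish at $(q(0),v(0))$. Since $f$ is analytic and $Q\times\mathbb R^6$ is connected, $f=0$.

*Step 3.* Suppose that $Y\kappa=0$ on $[0,1]$. By Step 1, the entries of $M^\kappa$ and of $C^\kappa v+g^\kappa$ lie in $\mathcal I$. By Step 2, $\kappa\in K$.

For $\kappa\notin K$, the continuous function $Y\kappa$ is thus not identically zero, and so has a nonzero polynomial moment. Therefore $\int_0^1e^{\mu_rt}Y\kappa\,dt\ne0$ for some real $\mu_r$. Choosing the $\mu_r$ one at a time, we can lower the dimension of the common kernel until it equals $K$. This takes at most $\ell$ choices.

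Consequently, some minor of $Z$ of order $\ell-\dim K$ is a nonzero analytic function of $\mu$, and its zero set has measure zero. Since $K\subseteq\ker Z$ for every $\mu$, the lemma follows. ∎

The constants

$$\rho_i=Z_i\theta_i+c_iZ_O\theta_O-z_i$$

are unknown, but they sum to zero. All agents keep identically initialized estimates $\hat\rho_1,\dots,\hat\rho_{N-1}$ and set $\hat\rho_N=-\sum_{i<N}\hat\rho_i$. For $t\ge1$, agent $i$ uses in (10) the extended message

$$y_i=\begin{bmatrix}\hat a_i-a_i\\ Z_i\hat\theta_i+c_iZ_O\hat\theta_O-z_i-\hat\rho_i\end{bmatrix}=\begin{bmatrix}\tilde a_i\\ Z_i\tilde\theta_i+c_iZ_O\tilde\theta_O-\tilde\rho_i\end{bmatrix}.\tag{17}$$

The first expression is computable by agent $i$. The second shows that $y=H\delta$ with $H$ constant and $\delta=(\tilde\theta,\tilde a,\tilde\rho_1,\dots,\tilde\rho_{N-1})$.

Split the carriers accordingly as $\varphi_i=(\varphi_i^a,\varphi_i^z)$. The adaptation laws are

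$$\begin{aligned}\dot{\hat\theta}_i&=-\gamma\big((Y_i^r)^Ts+Z_i^T\varphi_i^z\,d^Ts\big),&\dot{\hat a}_i&=-\gamma\varphi_i^a\,d^Ts,\\ \dot{\hat\theta}_O&=-\gamma\Big((Y_O^r)^Ts+Z_O^T\sum_ic_i\varphi_i^z\,d^Ts\Big),\quad&\dot{\hat\rho}_i&=\gamma(\varphi_i^z-\varphi_N^z)\,d^Ts\quad(i<N).\end{aligned}\tag{18}$$

The private record $Z_i$ enters only the update of the private estimate $\hat\theta_i$. The scheme thus still needs no communication, and its closed loop is again (12).

For $\kappa=(\kappa_1,\dots,\kappa_N,\kappa_O)$, let $\Lambda(t)\kappa$ stack the wrenches

$$\Lambda_i(t)\kappa=Y_i\kappa_i+c_iY_O\kappa_O$$

along the motion.

**Theorem 2.** Let Assumptions 1 and 2 hold, and apply (10) with (16)–(18). The conclusions of Theorem 1 hold for every $\mu$. Moreover, for each plant and initial condition and for almost every $\mu$, there are $\lambda>0$ and $\kappa^\infty\in K$ such that

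$$|x_O-x_d|+|\dot x_O-\dot x_d|+|\ddot x_O-\ddot x_d|=O(e^{-\lambda t}),$$

$$|y|+|\tilde\theta-\kappa^\infty|+|e_F-\Lambda\kappa^\infty|=O(e^{-\lambda t}).$$

In particular, $\hat a-a$ and each agent's probing wrench $d\varphi_i^Ty_i$ vanish exponentially.

*Proof.* Since $\tilde a$ is part of $H\delta$, the proof of Theorem 1 applies unchanged.

Now let $\ker Z=K$, as in Lemma 4. The lower blocks of (17) sum to $Z\tilde\theta$. Hence the $\theta$-part $\kappa$ of any $u\in\ker H$ lies in $K$. By (12) and Lemma 1,

$$u^T\dot\delta=-\gamma s^TY^r\kappa=0 .$$

So $\delta=\delta^0+\delta^\perp$, with $\delta^0\in\ker H$ constant and $\delta^\perp\perp\ker H$. Let $\kappa^\infty\in K$ be the $\theta$-part of $\delta^0$. For some $\sigma>0$,

$$\operatorname{dist}(\tilde\theta,K)\le|\tilde\theta-\kappa^\infty|\le|\delta^\perp|,\qquad|H\delta|\ge\sigma|\delta^\perp| .$$

Fix $n$ with $\beta l_n^{1/2}\le\sigma/2$. Then (14) yields $|\delta^\perp(k)|\le(2\beta_n/\sigma)\Delta_k^{1/2}$. Therefore $|\delta^\perp(t)|^2=O(\Delta_k)$ on $[k,k+1]$.

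Consider

$$W=V-\tfrac1{2\gamma}|\delta^0|^2=U+\tfrac12s^TMs+\tfrac1{2\gamma}|\delta^\perp|^2 .$$

By (13), $W$ is nonincreasing for $t\ge1$, and $W(k)-W(k+1)\ge\min\{k_e,k_v\}\Delta_k$. By (7) and the bound on $\delta^\perp$, $\int_k^{k+1}W\,dt=O(\Delta_k)$. Thus, for some $\beta'>0$,

$$W(k+1)\le\int_k^{k+1}W\,dt\le\beta'\big(W(k)-W(k+1)\big).$$

This gives $W(k+1)\le\frac{\beta'}{1+\beta'}W(k)$, so $W=O(e^{-2\lambda t})$ for some $\lambda>0$.

It follows, using (8), that $e$, $s$, $\tilde\theta-\kappa^\infty$ and $y=H\delta^\perp$ are $O(e^{-\lambda t})$. By Lemma 1,

$$Y^r\tilde\theta=Y^r(\tilde\theta-\kappa^\infty)-C^{\kappa^\infty}s,$$

so (12) gives $\dot s=O(e^{-\lambda t})$. By (8), the same bound holds for $x-x_r$ and its first two derivatives. By Assumption 2 and (5), it holds for $\hat h-h$ and its first two derivatives. The tracking estimate follows from $x_O-x_d=xh-x_r\hat h$.

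Finally, for $t\ge1$, (3) and (10) give

$$e_{F_i}=(Y_i^r\hat\theta_i-Y_i\theta_i)+c_i(Y_O^r\hat\theta_O-Y_O\theta_O)-c_i(k_vs+e)+d\varphi_i^Ty_i .$$

Since $Y^r-Y=O(|s|+|\dot s|)$, this equals $\Lambda_i\kappa^\infty+O(e^{-\lambda t})$. ∎

We next show that the term $\Lambda\kappa^\infty$ reflects a limit on all controllers without force sensing. Let $P(t)$ be a bounded matrix that selects the wrench components of interest.

**Theorem 3.** Consider a causal controller, possibly centralized, that may use all joint measurements and kinematic data, but neither $\theta$ nor the contact wrenches. Suppose that, for every parameter vector near $\theta$, it produces a unique nonsingular motion and achieves $Pe_F\to0$. Then, along its motion for $\theta$,

$$P\Lambda\kappa\to0\quad\text{for all }\kappa\in K .$$

If $(q,\dot q,\ddot q)$ along this motion is asymptotic to that of the exponentially convergent solution in Theorem 2, then the latter also satisfies $Pe_F\to0$.

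*Proof.* Take a small $\kappa\in K$. The motion and inputs obtained for $\theta$ also satisfy (4) for $\theta+\kappa$. The measurements are identical, so by uniqueness they form the closed-loop solution for $\theta+\kappa$ as well.

By (3), this replacement changes $F_i$ by $-Y_i\kappa_i$ and $\sum_jF_j$ by $Y_O\kappa_O$. It therefore changes $e_F$ by $-\Lambda\kappa$. Since $Pe_F\to0$ for both plants, $P\Lambda\kappa\to0$. Linearity extends this to all of $K$.

The matrix $\Lambda$ is uniformly continuous in $(q,\dot q,\ddot q)$ on compact nonsingular sets. So $P\Lambda\kappa^\infty\to0$ also along the solution in Theorem 2, and that theorem gives $Pe_F\to0$. ∎

Parameters that are known can be fixed at their true values. The proofs are unchanged, with $\delta$ and $K$ restricted to the remaining coordinates. This gives the following case.

**Corollary 1.** In Theorem 2, suppose that each agent knows its own $\theta_i$, while $\theta_O$ is unknown. Then, for almost every $\mu$, $e_F\to0$ and $\hat\theta_O\to\theta_O$ exponentially. For such $\mu$, exponential tracking also holds if Assumption 2 is relaxed to $h=\Phi(a,\theta_O)$, with the same regularity and with $h_k=\Phi(\hat a(k),\hat\theta_O(k))$.

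*Proof.* The inertia matrix of a rigid body determines its ten parameters, so $K=\{0\}$. The decay of $W$ used only that $h_k$ is bounded, common to the agents and known at time $k$. These properties persist, and $h_k-h=O(e^{-\lambda k})$ follows as before. ∎

For example, $\Phi$ may divide the estimated first moment by the estimated mass, truncated from below at a known positive lower bound. The team then steers the object's center of mass, although no agent knows where it is.

**Remark 3.** The rate $\lambda$ depends on the plant, the design and the initial data. The carriers contain arbitrarily short slots, but the exponential estimate uses only one block index $n$. The other blocks remove the need to know which one. Exact measurements are needed to keep the copies of the estimates identical. Redundant arms, which the model of Verginis et al. (2016) admits, are covered here only with their surplus joints locked.

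## 5. Analytical Evaluation for Two Arms

We report no experiments. Instead, we determine which wrench components can be regulated in the common dual-arm layout, where $e_{F_2}=-e_{F_1}$. Gravity is uniform and acts along the third inertial axis.

**Corollary 2.** Let $N=2$, and let the first joints of the arms be revolute with distinct vertical axes. Apply the scheme of Theorem 2, under its assumptions and with $\mu$ as in Lemma 4.

1. For every desired trajectory, the horizontal force components of $e_{F_1}$ have bounded time integrals, and hence zero mean.
2. If $x_d$ is eventually constant, the two horizontal forces and the vertical moment in $e_{F_1}$ vanish exponentially.
3. Suppose that $\theta$ includes all ten inertial parameters of each last link. If a controller as in Theorem 3 brings the object to rest ($x$ converges and $v,\dot v\to0$), then every fixed linear combination of $e_{F_1}$ that it regulates is a combination of the three components in part 2.

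*Proof.* Fix $\kappa\in K$. Let $L_1,L_2,L_O$ be the Lagrangians on $Q$ with parameters $\kappa_1,\kappa_2,\kappa_O$. Their sum is constant, since $M^\kappa=0$ and $g^\kappa=0$.

Each infinitesimal rigid motion of space induces a vector field on $Q$, because $x$ is a local diffeomorphism. This correspondence preserves Lie brackets up to sign. The fields whose local flows preserve a given Lagrangian form a Lie algebra.

Let $T_i$ be the field of unit rotation about the base axis of arm $i$. It moves that arm through its first joint alone, turning the arm and the object rigidly about a vertical line. So $T_i$ preserves $L_i$ and $L_O$. Since the sum is constant, it also preserves the third Lagrangian.

The axes are distinct, so $T_1-T_2$ is a nonzero horizontal translation, and $[T_1,T_1-T_2]$ is a perpendicular one. Hence all horizontal translations and all rotations about vertical axes preserve each $L_j$.

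Let $T\in\mathbb R^6$ denote the velocity components of any such field. Noether's identity states that, along every motion in $Q$,

$$T^TY_j\kappa_j=\frac{d}{dt}\big(T^TM_j^\kappa v\big).\tag{19}$$

Take $\kappa=\kappa^\infty$ and $T=\iota_1,\iota_2$. By (19) and Theorem 2, each horizontal force error is the derivative of a bounded signal plus an exponentially decaying term. This proves part 1.

At each configuration these fields span $\iota_1,\iota_2,\iota_6$. Applied to constant motions, (19) shows that these three components of $g_j^\kappa$ vanish on $Q$. If $x_d$ is eventually constant, then $v$ and $\dot v$ decay exponentially, so $Y_j\kappa_j=g_j^\kappa+O(e^{-\lambda t})$. This proves part 2.

For part 3 we use a transfer of inertia, as in the identifiability analysis of Wensing et al. (2017). Choose $i$ with $c_i\ne1$. Add an arbitrary signed mass distribution $\kappa_O$ to the object, and subtract the same distribution from the last link of arm $i$. The two bodies move together, so the resulting $\kappa$ lies in $K$, and

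$$\Lambda_i\kappa=-(1-c_i)Y_O\kappa_O .$$

At rest, $Y_O\kappa_O$ ranges over all vertical forces and horizontal moments, that is, over the span of $\iota_3,\iota_4,\iota_5$. By Theorem 3, every regulated combination annihilates this span. ∎

In particular, the horizontal force with which two such arms squeeze a resting object can be set exactly, without force sensors, communication or knowledge of any inertial parameter.

## 6. Conclusion

For rigidly grasping six-joint arms that share an inertial frame and avoid singularities, adaptive pose tracking without communication or force sensing does not require each agent to know its grasp offset. It suffices that the team's pooled data determine the tracked frame. With recorded data and almost any design vector, convergence is exponential, and the contact wrenches are regulated up to the ambiguity inherent in joint measurements. Measurement noise, unknown base locations and redundant arms remain to be treated.
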